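# Causal semimeasures associated with universal semimeasures: a tight square-root law

Claude

*Autonomous unpublished manuscript*

### Abstract

Every positive semimeasure on pairs of timeseries has an associated causal semimeasure, obtained by Bayes' rule. Bauwens showed that the causal semimeasures associated with enumerable semimeasures have no universal element. He asked whether this remains true when only universal semimeasures are used, and how much the associations of two universal semimeasures can differ.

Both questions are answered. Any two such associations agree within a factor $2^{O(\sqrt n)}$ on all timeseries of length $n$. For every $K$, each of them is exceeded by another by a factor $2^{K\sqrt n}$ at all large lengths, so there is no universal element. More generally, for semimeasures within a factor $2^{O(d)}$ of a universal one, with $d=o(n)$, the exact order of the exponent is $\sqrt{nd}$.

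## Introduction

An ideal test for influence compares how well a timeseries $x$ is predicted with and without the past of a timeseries $y$. The Bayesian way to obtain such predictions is to condition a universal semimeasure $m(x,y)$. However, $m$ is only determined up to a constant factor. The likelihood of $x$ is a product of $n$ conditional probabilities, and a change of $m$ may alter each of them by a constant factor. It is therefore unclear whether the test has a machine independent meaning.

Bauwens [1, Proposition 3.3] proved that the causal semimeasure associated with a positive enumerable $P$ is always exceeded exponentially by the one associated with some enumerable $Q$. His proof gives a factor of order $(6/5)^n$. The semimeasure $Q$ is scaled down by an enormous factor, and the argument says nothing about universal semimeasures. That case was left as [1, Question 3.8].

Later work concerns neighbouring problems. For the enumerable on-line semimeasures of [4], symmetry of information fails by a linear term [2]. Hutter and Muchnik [5] built a universal semimeasure that mispredicts a random sequence at a non-vanishing fraction of positions. In [6, 3], prediction errors are bounded on bits that follow a computable pattern. In [8], the Bayesian association of Solomonoff's semimeasure is compared with the universal on-line semimeasure. None of these works bounds the difference between two Bayesian associations on arbitrary data, and no earlier answer to Question 3.8 is known to the author.

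**Overview of results.** In section 1, the base $6/5$ is replaced by the optimal base $2$, and the main result, Proposition 1.3, is stated. It extends the non existence of universal elements to associations of universal and nearly universal semimeasures, and gives the exact order of the gap.

In section 2, the upper bound is proved. It rests on a concentration inequality for the causal likelihood of a pair at the moment when the pair receives mass in an enumeration.

In section 3, the matching lower bound is proved.

In section 4, associated information transfer is shown to be machine independent up to $O(\sqrt n)$, and no better. It is also shown that exponential gaps occur only at pairs where one of the semimeasures is exponentially smaller than $m$.

**Definitions and notation.** The setting is that of [1]. The set of binary strings of length $n\geqslant1$ is $2^n$, the empty string is $\epsilon$, the length of $v$ is $l(v)$, and $z^i=z_1\dots z_i$. Semimeasures are length conditional: they are non-negative functions with $\sum_{x,y\in2^n}P(x,y)\leqslant1$ for each $n$. A function is *enumerable* if it is the limit of a computable non-decreasing sequence of rational functions $P_t$. If $P$ is positive, all $P_t$ can be taken positive. An enumerable semimeasure is *universal* if it dominates every enumerable semimeasure within a constant factor [7]. A universal $m$ is fixed.

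Let $N=2n$, and identify $(x,y)$ with the leaf $z=x_1y_1\dots x_ny_n$ of the binary tree of depth $N$. A *weight* is a non-negative function $A$ on the leaves. For a node $v$, $A(v)$ is the sum of $A$ over the leaves extending $v$. The uniform weight is $\lambda(v)=2^{-l(v)}$. The causal and instantaneous causal semimeasures *associated* with $A$ are

$$
A(x\lceil y\uparrow)=\prod_{i\text{ odd}}\frac{A(z^i)}{A(z^{i-1})},\qquad
A(y\lceil x\uparrow^+)=\prod_{i\text{ even}}\frac{A(z^i)}{A(z^{i-1})},
$$

where $1\leqslant i\leqslant N$ and $A(z)>0$. Their natural logarithms are written $L_A(z)$ and $L'_A(z)$. Both are non-positive and unchanged by scaling $A$, and

$$
L_A(z)+L'_A(z)=\ln\frac{A(z)}{A(\epsilon)}. \tag{1}
$$

## 1 Non existence of universal elements

This section first treats arbitrary enumerable semimeasures, and then states what happens close to $m$.

### 1.1 Arbitrary enumerable semimeasures

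**Proposition 1.1.** *For every positive enumerable semimeasure $P$ there is a positive enumerable semimeasure $Q$ such that for every $n$, some $x,y\in2^n$ satisfy*

$$
Q(x\lceil y\uparrow)\geqslant2^{n-2}P(x\lceil y\uparrow).
$$

For $P=\lambda$ the ratio cannot exceed $2^n$, so this is optimal within a factor $4$. As in [1], the proof scales $Q$ by using a computable bound on the number of stages.

*Proof.* Every positive weight $A$ has a leaf with $e^{L_A(z)}\leqslant2^{-n}$: take the lighter child at each odd step. Select such a leaf for $P_0$. Whenever the selected leaf satisfies $e^{L_{P_t}(z)}>2^{1-n}$, select a new one for $P_t$.

Between two selections, the product of the $n$ numerators more than doubles. Hence some node, and so some leaf, grows by a factor exceeding $2^{1/n}$. There are therefore at most $J=1+n\sum_z\lceil-\log_2P_0(z)\rceil$ selections.

Start with $Q=3^{-J-1}\lambda$, and add $3^{j-J-1}$ to the $j$-th selected leaf. Then $Q(\epsilon)\leqslant1$. The last selected leaf $z$ carries at least half of the mass of $Q$. By (1), $e^{L_Q(z)}\geqslant1/2$, while $e^{L_P(z)}\leqslant2^{1-n}$. $\square$

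### 1.2 Universal and nearly universal semimeasures

**Definition 1.2.** Let $d=d(n)$ be a computable integer function with $1\leqslant d\leqslant n$. An enumerable semimeasure $P$ is *$d$-universal* if there is a constant $c$ such that $P(x,y)\geqslant2^{-cd}m(x,y)$ for all $n$ and all $x,y\in2^n$.

The $1$-universal semimeasures are exactly the universal ones.

**Proposition 1.3 (main result).** *Let $P$ be $d$-universal.*

(i) *For every $d$-universal $Q$ there is a constant $C$ such that for all $n$ and all $x,y\in2^n$,*

$$
\left|\ln\frac{Q(x\lceil y\uparrow)}{P(x\lceil y\uparrow)}\right|\leqslant C\sqrt{nd}.
$$

(ii) *Suppose $d=o(n)$. For every $K>0$ there is a $d$-universal $Q$ such that for all large $n$, some $x,y\in2^n$ satisfy*

$$
\ln\frac{Q(x\lceil y\uparrow)}{P(x\lceil y\uparrow)}\geqslant K\sqrt{nd}.
$$

The case $d=1$ answers both parts of [1, Question 3.8].

**Corollary 1.4.** *The set of causal semimeasures associated with universal semimeasures has no universal element. Any two of its elements agree within a factor $2^{O(\sqrt n)}$, and the order $\sqrt n$ is optimal.*

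## 2 The upper bound

This section proves Proposition 1.3(i). First it is shown that two enumerations can place little common mass on leaves where their associations disagree. Universality then turns this into a statement about every leaf.

### 2.1 Causal likelihood at the time of arrival

**Definition 2.1.** A *growth* is a family of weights $A_t$, $0\leqslant t\leqslant\tau$, such that $A_0=0$, the final weight $A=A_\tau$ is positive, and each $A_t(z)$ is continuous, piecewise linear and non-decreasing in $t$. Its *arrival measure* is the measure $dA_t(z)$ on pairs $(z,t)$.

Almost every arrival has $A_t(z)>0$, so $L_{A_t}(z)$ is defined.

**Lemma 2.2.** *For every growth and $0<\theta\leqslant1/2$,*

$$
\sum_z\int_0^\tau e^{\theta(L_{A_t}(z)-L_A(z))}\,dA_t(z)\leqslant(1+4\theta^2)^nA(\epsilon).
$$

*The same holds for $L'$.*

*Proof.* Call an inner node *marked* if its length is even (odd, in the case of $L'$). Let $U_v(t)=A_t(v)/A(v)$. For a child $w$ of $v$, let $p_w=A(w)/A(v)$. Thus $\sum_wp_w=1$ and $U_v=\sum_wp_wU_w$.

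Define measures $\rho_v$ on $[0,\tau]$ by $d\rho_z=dU_z$ for leaves, and

$$
d\rho_v=\begin{cases}\sum_wp_w(U_w/U_v)^\theta\,d\rho_w&\text{if $v$ is marked,}\\ \sum_wp_w\,d\rho_w&\text{otherwise.}\end{cases}
$$

Each $\rho_v$ is carried by the set where $U_v>0$. The left side of the lemma equals $A(\epsilon)\rho_\epsilon([0,\tau])$. It suffices to show that for all $s\leqslant t$,

$$
\rho_v([s,t])\leqslant(1+4\theta^2)^{j}\,(U_v(t)-U_v(s))^{1-\theta}, \tag{2}
$$

where $j$ counts the marked nodes on a path from $v$ to a leaf, including $v$.

For leaves, (2) holds because $h\leqslant h^{1-\theta}$ on $[0,1]$. It passes from the children to an unmarked node by concavity of $h^{1-\theta}$. Let $v$ be marked. After dividing the measures by a common constant, it may be assumed that its children satisfy (2) with factor $1$.

*Multiplication by $U_w^\theta$.* Let $\xi$ be a random variable with density $(1-\theta)(1-q)^{-\theta}$ on $[0,1]$. For $a,h\geqslant0$, put

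$$
G(a,h)=\mathbb E\big[h^{1-\theta}(a+h\xi)^\theta\big].
$$

Weighted geometric means are concave, so $G$ is jointly concave. Let $a=U_w(s)$ and $a+h=U_w(t)$. The part of $[s,t]$ where $U_w\geqslant u$ is an interval ending at $t$. Applying (2) to these intervals and integrating by parts gives

$$
\int_s^tU_w^\theta\,d\rho_w\leqslant a^\theta h^{1-\theta}+\int_a^{a+h}(a+h-u)^{1-\theta}\,\theta u^{\theta-1}\,du=G(a,h).
$$

By concavity of $G$, the measure $d\sigma=\sum_wp_wU_w^\theta\,d\rho_w$ satisfies

$$
\sigma([s,t])\leqslant G\big(U_v(s),\,U_v(t)-U_v(s)\big)\quad\text{for all }s\leqslant t. \tag{3}
$$

*Multiplication by $U_v^{-\theta}$.* Now let $a=U_v(s)$ and $a+h=U_v(t)$. If $h=0$, then (3) gives $\rho_v([s,t])=0$. Otherwise, for positive $u\in[a,a+h]$,

$$
u^{-\theta}=(a+h)^{-\theta}+\int_0^1\mathbf 1[u\leqslant a+hq]\,\frac{\theta h\,dq}{(a+hq)^{1+\theta}}.
$$

Substitute $u=U_v$ and integrate against $\sigma$ over $[s,t]$. By (3) and $G(a,hq)\leqslant(hq)^{1-\theta}(a+hq)^\theta$,

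$$
\frac{\rho_v([s,t])}{h^{1-\theta}}\leqslant\mathbb E\Big(\frac{a+h\xi}{a+h}\Big)^\theta+\theta\int_0^1\frac{hq^{1-\theta}}{a+hq}\,dq.
$$

Let $g(q)=\ln\frac{a+h}{a+hq}$, so that $0\leqslant g(q)\leqslant\ln(1/q)$. The first term is $\mathbb E e^{-\theta g(\xi)}$. After integration by parts, the second is $\theta(1-\theta)\int_0^1g(q)q^{-\theta}dq$. Since $e^{-u}\leqslant1-u+u^2/2$ for $u\geqslant0$, their sum is at most

$$
1+\frac{\theta^2}2\,\mathbb E\,g(\xi)^2+\theta(1-\theta)\int_0^1g(q)\big(q^{-\theta}-(1-q)^{-\theta}\big)\,dq.
$$

The variable $\xi$ is stochastically larger than a uniform variable, so $\mathbb E\,g(\xi)^2\leqslant\int_0^1\ln^2q\,dq=2$. The last term is at most

$$
\theta(1-\theta)\int_0^1(q^{-\theta}-1)\ln\frac1q\,dq=\theta^2\,\frac{2-\theta}{1-\theta}\leqslant3\theta^2.
$$

The total is at most $1+4\theta^2$, which proves (2). $\square$

**Lemma 2.3.** *Let $A_t,B_t$ be growths on the same interval, and let $0<r\leqslant4n$. Let $\nu$ be a measure bounded by both arrival measures, such that $L_{B_t}(z)-L_{A_t}(z)\geqslant4r$ for $\nu$-almost all $(z,t)$. Then the total mass of $\nu$ is at most*

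$$
4\eta\max\{A(\epsilon),B(\epsilon)\},\qquad\text{where }\eta=e^{-r^2/(16n)}.
$$

*Proof.* By (1) and $A_t(\epsilon)\leqslant A(\epsilon)$, at the leaf $z$ one has

$$
L_{B_t}-L_{A_t}\leqslant(L_{B_t}-L_B)+(L_B-L_A)+(L'_{A_t}-L'_A)+\ln\frac{A(z)}{A_t(z)}.
$$

So $\nu$-almost everywhere, one of the four terms is at least $r$.

By Lemma 2.2 with $\theta=r/(8n)$ and Markov's inequality, this happens for the first term on mass at most $\eta B(\epsilon)$, and for the third on mass at most $\eta A(\epsilon)$.

For the second term, $e^{L_B+L'_A}$ is a product of conditional probabilities, and its sum over the leaves is $1$. By (1), $\sum_zA(z)e^{L_B(z)-L_A(z)}=A(\epsilon)$. This term therefore accounts for mass at most $e^{-r}A(\epsilon)$.

The fourth term is at least $r$ only on the first fraction $e^{-r}$ of the $A$-mass of each leaf. Since $e^{-r}\leqslant\eta$, the lemma follows. $\square$

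### 2.2 From most arrivals to all pairs

*Proof of Proposition 1.3(i).* By symmetry it suffices to bound $L_Q-L_P$ from above. Multiplying $Q$ by $2^{-cd}$, for an integer $c>0$, changes neither $L_Q$ nor $d$-universality. It may thus be assumed that $Q\leqslant P$, with positive enumerations $Q_t\leqslant P_t$.

For an integer $k\geqslant3$ and a length $n$ with $kd\leqslant n$, let $r=4\sqrt{knd}$. Then $r\leqslant4n$ and $\eta=e^{-kd}\leqslant1/8$. Compute an integer $\Theta\in[e^{4r+1},e^{4r+2}]$ and run Algorithm 1. All its values are rational, so its test is decidable. (A loop that adds mass until no violation remains is also used in [3], for a different condition.)

> **Data:** $P_t,Q_t,\Theta$
> **Result:** an enumerable weight $W$
> $A,B,W\leftarrow0$
> **for** $t=0,1,2,\dots$ **do**
> $\quad A\leftarrow\max(A,P_t)$ and $B\leftarrow\max(B,Q_t)$, leaf by leaf
> $\quad$**while** some leaf $z$ has $e^{L_B(z)-L_A(z)}>\Theta$ **do**
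> $\qquad\delta\leftarrow A(z)$
> $\qquad$add $\delta$ to $A(z)$, $B(z)$ and $W(z)\qquad$(a *boost*)

**Algorithm 1:** boost

At all times $B\leqslant A\leqslant P+W$.

*The boosts have small total mass.* Stop after any finite number of updates, and interpolate the updates linearly. This gives two growths, and the boosts define a measure $\nu$ of mass $W(\epsilon)$ bounded by both arrival measures.

Adding mass to $z$ does not decrease any conditional probability along $z$. Thus $L_B(z)$, $L_A(z)$ and $L'_A(z)$ do not decrease during a boost. By (1), $L_A(z)$ increases by at most $\ln2$. Hence $L_B(z)-L_A(z)\geqslant4r$ throughout the boost. Lemma 2.3 gives $W(\epsilon)\leqslant4\eta(1+W(\epsilon))$, and so

$$
W(\epsilon)\leqslant8e^{-kd}.
$$

Each boost adds at least $\min_zP_0(z)>0$. Consequently every while loop ends.

*For large $k$, the boosts stay below $P$ and $Q$.* Let $W_k$ be the final $W$ for the parameter $k$, with $W_k=0$ at lengths where $kd>n$. Then $\frac18\sum_{k\geqslant3}2^{-k}e^{kd}W_k$ is an enumerable semimeasure. Since $Q$ is $d$-universal and $d\geqslant1$, there is a constant $c$, independent of $k$ and $n$, such that

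$$
Q\geqslant\big(2^{-c}(e/2)^k\big)^dW_k.
$$

Fix $k\geqslant3$ with $2^{-c}(e/2)^k\geqslant2$. Immediately after a boost at $z$,

$$
B(z)\leqslant A(z)=2\delta\leqslant2W_k(z)\leqslant Q(z)\leqslant P(z).
$$

By induction, $A\leqslant P$ and $B\leqslant Q$ at all times. Therefore $A$ converges to $P$ and $B$ to $Q$. At the end of each while loop, all leaves satisfy $L_B-L_A\leqslant\ln\Theta$. In the limit,

$$
L_Q-L_P\leqslant16\sqrt{knd}+2.
$$

At the remaining lengths $n<kd$, and (1) gives $L_Q(z)-L_P(z)\leqslant-\ln P(z)=O(n)=O(\sqrt{nd})$. $\square$

## 3 The lower bound

This section proves Proposition 1.3(ii). Mass is added to all leaves on the left of a pointer that moves in lexicographic order, a device due to Hutter and Muchnik [5]. Here the added mass is slightly biased in the bits of $y$. This raises the causal likelihood at the pointer, and Lemma 3.1 shows that no enumeration of $m$ can compensate for it.

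### 3.1 Profiles

Let $(A_z)_{z\in2^N}$ be weights that are non-decreasing in $z$ for the lexicographic order. For $s\in[0,1)$, let $z(s)$ be the leaf with $0.z\leqslant s<0.z+2^{-N}$, and let $z(1)$ be the last leaf. The *profile* of a node $v$ is

$$
f_v(u)=\frac{A_{z(s)}(v)}{\lambda(v)},\qquad s=0.v+u\lambda(v),\quad0\leqslant u\leqslant1.
$$

It records the density of $v$ while the pointer passes through $v$. Below, $\|\cdot\|$ is the norm of $L^1[0,1]$, and $w$ ranges over the children of $v$.

**Lemma 3.1.** *Let $T$ be a non-empty prefix-closed set of inner nodes. Suppose that $A_z(v)\leqslant D\lambda(v)$ for all $z$, whenever $v$ is in $T$ or is a child of a node in $T$. Then*

$$
\sum_{v\in T}\sum_w\lambda(w)\|f_w-f_v\|\leqslant13D\sqrt N.
$$

*Proof.* Let $a_v=f_v(0)$ and $b_v=f_v(1)$. Put

$$
\omega_v=\max_w\max\{|a_w-a_v|,|b_w-b_v|\},\qquad\Omega=\sum_{v\in T}\lambda(v)\omega_v.
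$$

By monotonicity, $a_{v0}+a_{v1}\geqslant2a_v$ and $b_{v0}+b_{v1}\leqslant2b_v$. The first inequality and $a_v\geqslant0$ imply

$$
\sum_w\lambda(w)(a_w-a_v)^2\leqslant\sum_w\lambda(w)a_w^2-\lambda(v)a_v^2.
$$

The children that lie outside $T$ have total $\lambda$-mass $1$, so the sum over $v\in T$ telescopes to at most $D^2$. The same argument applies to $D-b_v$. Hence $\sum_{v\in T}\lambda(v)\omega_v^2\leqslant4D^2$. Since $\sum_{v\in T}\lambda(v)\leqslant N$, Cauchy–Schwarz gives $\Omega\leqslant2D\sqrt N$.

Let $\ell_v(u)=(1-u)a_v+ub_v$ and $e_v=\|f_v-\ell_v\|$. Then $|\ell_w-\ell_v|\leqslant\omega_v$. While the pointer passes through $v0$, the density of $v1$ stays between $2a_v-a_{v0}$ and $a_{v1}$, and thus within $\omega_v$ of $a_v$. For $u\leqslant1/2$ one has $\ell_v(u)=\frac12(\ell_v(2u)+a_v)$, and therefore

$$
|f_v(u)-\ell_v(u)|\leqslant\tfrac12|f_{v0}(2u)-\ell_{v0}(2u)|+\omega_v.
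$$

While the pointer passes through $v1$, the density of $v0$ stays between $b_{v0}$ and $2b_v-b_{v1}$. Since $\ell_v(u)=\frac12(b_v+\ell_v(2u-1))$, the same bound holds for $u\geqslant1/2$, with $v1$ and $2u-1$ on the right. Integration gives

$$
e_v\leqslant\tfrac14(e_{v0}+e_{v1})+\omega_v.
$$

Let $X=\sum_{v\in T}\lambda(v)e_v$ and $Y=\sum_{v\in T}\sum_w\lambda(w)e_w$. Then $X\leqslant Y/2+\Omega$ and $Y\leqslant X+D$, so $X\leqslant D+2\Omega$. The sum in the lemma is at most

$$
X+Y+\Omega\leqslant3D+5\Omega\leqslant13D\sqrt N.\qquad\square
$$

### 3.2 A biased sweep

Let $0<\beta\leqslant1/4$. Let $\pi$ be the probability weight with independent bits, in which each $x_i$ is fair and each $y_i$ equals $0$ with probability $\frac12+\beta$. For a leaf $z$, define

$$
V_i(z)=\frac{\pi\{z':z'\text{ extends }z^i,\ z'<z\}}{\pi(z^i)},\qquad\chi_i=\mathbb E_{z\sim\lambda}\ln(3+V_i(z)).
$$

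The value $V_i(z)$ does not depend on the first $i$ bits of $z$.

**Lemma 3.2.** *For even $i<N$, one has $\chi_{i+1}-\chi_i\geqslant\beta/72-2^{i-N}$.*

*Proof.* Let $j=N-i$. For $q\in[0,1]^j$, let $\pi_q$ be the product distribution on $2^j$ whose $h$-th bit is $0$ with probability $q_h$. Put $V_q(s)=\pi_q\{s':s'<s\}$ and $\chi(q)=\mathbb E\ln(3+V_q(s))$, with $s$ uniform in $2^j$.

Let $V'\in[0,1]$ be the quantity corresponding to $V_q(s)$ for the bits after position $h$. Then $\partial V_q(s)/\partial q_h$ equals $\pi_q(s^{h-1})V'$ if $s_h=0$, and $\pi_q(s^{h-1})(1-V')$ if $s_h=1$. This derivative is non-negative and has mean $2^{-h}$. Hence

$$
2^{-h}/4\leqslant\partial\chi/\partial q_h\leqslant2^{-h}/3.
$$

A last coordinate equal to $0$ leaves $V$ unchanged, so

$$
\chi_i=\chi(\tfrac12,\tfrac12+\beta,\dots,\tfrac12,\tfrac12+\beta),\qquad
\chi_{i+1}=\chi(\tfrac12+\beta,\tfrac12,\dots,\tfrac12+\beta,0).
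$$

From the first vector to the second, the odd coordinates increase by $\beta$. The even ones decrease by $\beta$, and the last by a further $1/2$. Keeping only the gain from $h=1$, and using $\sum_{h\text{ even}}2^{-h}\leqslant1/3$, the difference is at least $\beta/8-\beta/9-2^{-j}/6$. $\square$

*Proof of Proposition 1.3(ii), first part: construction of $Q$.* By part (i), $L_P\leqslant L_m+O(\sqrt{nd})$. As $K$ is arbitrary, it suffices to treat $P=m$.

Choose a rational $c>0$ and an enumeration with $m_t\geqslant c\lambda$ for all $t$ and $n$. Let $C_0=13\sqrt2\,(16/c+1)$, and fix an integer $k>144(K+C_0+2)$. For each $n$, compute a rational $\beta$ and an integer $\Theta$ with

$$
k\sqrt{d/n}\leqslant\beta\leqslant2k\sqrt{d/n},\qquad K\sqrt{nd}\leqslant\ln\Theta\leqslant K\sqrt{nd}+1.
$$

For the finitely many $n$ with $\beta>1/4$, let $Q=m$. For the other $n$, put

$$
H=8\cdot3^{32k^2d},\qquad\delta=\frac1{288H^3},\qquad R_z(z')=\frac{3+\mathbf 1[z'<z]}4\,\pi(z'),
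$$

and run Algorithm 2.

> **Data:** $m_t,R_z,\delta,\Theta$
> **Result:** a non-decreasing pointer $z$
> $t\leftarrow0$
> **for** each leaf $z$ in lexicographic order **do**
> $\quad$**while** some leaf $z'$ has $\exp\big(L_{R_z+\delta m_t}(z')-L_{m_t}(z')\big)>\Theta$ **do**
> $\qquad t\leftarrow t+1$
> $\quad M_z\leftarrow m_t$

**Algorithm 2:** sweep

Let $z^*$ be the last position reached by the pointer, and let $Q=(R_{z^*}+\delta m)/2$. This semimeasure is enumerable, because $R_z$ is non-decreasing in $z$. It is $d$-universal, because $\delta=2^{-O(d)}$.

If the while loop at $z^*$ never ends, some leaf $z'$ satisfies its condition for infinitely many $t$. In the limit, $L_Q(z')-L_m(z')\geqslant K\sqrt{nd}$, as required.

*Second part: some while loop never ends.* Suppose that all of them end. Then the weights $M_z$ are all defined, are non-decreasing in $z$, and satisfy $c\lambda\leqslant M_z\leqslant m$. With $Q_z=R_z+\delta M_z$,

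$$
L_{Q_z}(z')-L_{M_z}(z')\leqslant\ln\Theta\quad\text{for all leaves }z,z'. \tag{4}
$$

Let $g(v)=\pi(v)/\lambda(v)$. Let $T$ consist of the inner nodes $v$ all of whose prefixes $v'$, including $v$, satisfy

$$
m(v')\leqslant8\lambda(v'),\qquad1/H\leqslant g(v')\leqslant H.
$$

Along a uniformly random branch, $m/\lambda$ and $g$ are non-negative martingales of mean at most $1$. The function $1/g$ is a submartingale with final mean

$$
(1-4\beta^2)^{-n}\leqslant e^{8\beta^2n}\leqslant H/8.
$$

By Doob's maximal inequality, each of the three bounds fails somewhere on the branch with probability at most $1/8$. So at each length below $N$, the nodes of $T$ have $\lambda$-mass at least $1/2$.

Define

$$
S(z)=\sum_{i\text{ even},\ z^i\in T}\left(\ln\frac{Q_z(z^{i+1})}{M_z(z^{i+1})}-\ln\frac{Q_z(z^i)}{M_z(z^i)}\right).
$$

Since $T$ is prefix-closed, $S(z)$ is the part of $L_{Q_z}-L_{M_z}$ collected along a prefix of $z$. Extend this prefix to a leaf, choosing at each odd step a child that is at least as probable under $Q_z$ as under $M_z$, conditionally on its parent. Then (4) shows that

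$$
S(z)\leqslant K\sqrt{nd}+1. \tag{5}
$$

The mean of $S$ is now bounded from below. Let $p_v$ and $r_v$ be the profiles of the families $(M_z)$ and $(R_z)$. Let $\Phi(p,r)=\ln(1/p+\delta/r)$. The average of $\ln(Q_z(v)/M_z(v))$ over the leaves $z$ extending $v$ is

$$
\varphi_v=\int_0^1\ln r_v(u)\,du+\int_0^1\Phi(p_v(u),r_v(u))\,du,
$$

and

$$
\mathbb E_{z\sim\lambda}S(z)=\sum_{v\in T,\ l(v)\text{ even}}\ \sum_w\lambda(w)(\varphi_w-\varphi_v). \tag{6}
$$

The first integral in $\varphi_v$ equals $\ln(g(v)/4)+\chi_{l(v)}$. The bits of $x$ are fair, so $g(w)=g(v)$ in (6). By Lemma 3.2, these integrals contribute at least $n\beta/144-1$.

For nodes of $T$ and their children, $(p_v(u),r_v(u))$ lies in the rectangle $[c,16]\times[1/(3H),2H]$. On this rectangle,

$$
\left|\frac{\partial\Phi}{\partial p}\right|\leqslant\frac1p\leqslant\frac1c,\qquad
\left|\frac{\partial\Phi}{\partial r}\right|\leqslant\frac{\delta p}{r^2}\leqslant\frac1{2H}.
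$$

Apply Lemma 3.1 to $(M_z)$ with $D=16$ and to $(R_z)$ with $D=2H$. The second integrals contribute at most $13\sqrt N(16/c+1)=C_0\sqrt n$ to (6) in absolute value. Therefore

$$
\mathbb E_{z\sim\lambda}S(z)\geqslant\frac k{144}\sqrt{nd}-1-C_0\sqrt n>K\sqrt{nd}+1,
$$

which contradicts (5). $\square$

## 4 Consequences for influence tests

### 4.1 Associated information transfer

Up to the sign convention, the associated information transfer of [1, section 3.3] is

$$
AIT_m(x\leftarrow y)=\log_2\frac{m(x\lceil y\uparrow)}{m(x)},\qquad m(x)=\sum_ym(x,y).
$$

Replacing $m$ by another universal semimeasure changes $m(x)$ by a bounded factor. Proposition 1.3 with $d=1$ thus gives the following.

**Corollary 4.1.** *For universal $m,m'$ and all $x,y\in2^n$,*

$$
AIT_{m'}(x\leftarrow y)=AIT_m(x\leftarrow y)\pm O(\sqrt n).
$$

*For every $m$ and $K$, some universal $m'$ increases the information transfer by at least $K\sqrt n$ on some pair of each large length.*

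In [1, section 3.2], a second association is formed from $\tilde m(x,y)=m(x|y)m(y)$, where $m(x|y)$ is the universal conditional semimeasure. Symmetry of information gives $m(x,y)\leqslant O(n)\,\tilde m(x,y)$ [1, Lemma 2.4 and Proposition 2.5]. So $\tilde m$ is $\lceil\log_2(n+1)\rceil$-universal, and the two associations agree within a factor $2^{O(\sqrt{n\log(n+1)})}$ on all pairs.

### 4.2 Where exponential gaps occur

At the cost of a logarithmic term, the upper bound holds pair by pair, with no universality assumption on $P$.

**Proposition 4.2.** *For every positive enumerable semimeasure $P$ there is a $c>0$ such that for all $n$, all leaves $z$ and all integers $1\leqslant r\leqslant4n$,*

$$
|L_P(z)-L_m(z)|>4r+2\quad\Longrightarrow\quad\frac{m(z)}{P(z)}\geqslant\frac c{n^2}\,e^{r^2/(16n)}.
$$

*Proof.* After scaling $P$ by a constant, choose positive enumerations $P_t\leqslant m_t$. Call $z$ *flagged* at stage $t$ if $|L_{P_t}(z)-L_{m_t}(z)|>4r+2$. Let $W_r(z)$ be the supremum of $P_t(z)$ over the stages at which $z$ is flagged, or $0$ if there are none. This function is enumerable, uniformly in $r$.

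Consider finitely many stages, and form growths $A,B$ as follows. At stage $t$, first add the increments of $P_t$ to $A$ and those of $m_t$ to $B$. Then, for each $z$ that is flagged at $t$ and at no later stage under consideration, add $P_t(z)/n$ to both $A(z)$ and $B(z)$. During these extra additions,

$$
P_t\leqslant A\leqslant(1+1/n)P_t,\qquad m_t\leqslant B\leqslant(1+1/n)m_t.
$$

Hence $|L_A-L_{P_t}|\leqslant1$ and $|L_B-L_{m_t}|\leqslant1$, and so $|L_A(z)-L_B(z)|\geqslant4r$. Both growths have total mass at most $2$. By Lemma 2.3, applied once for each sign, the extra mass is at most $16e^{-r^2/(16n)}$.

Letting the number of stages grow gives $W_r(\epsilon)\leqslant16n\,e^{-r^2/(16n)}$. Thus

$$
\frac1{64n^2}\sum_{r=1}^{4n}e^{r^2/(16n)}W_r
$$

is an enumerable semimeasure, and $m$ dominates it. A leaf satisfying the hypothesis is flagged at all large stages, so $W_r(z)=P(z)$. $\square$

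In particular, a gap $2^{\Omega(n)}$ as in [1, Proposition 3.3] can occur only at pairs where $P$ or $Q$ is at most $2^{-\Omega(n)}m$.

## 5 Conclusion

Restricting Bayesian associations to universal semimeasures does not produce a universal element. It does reduce the logarithmic gap from order $n$ to order $\sqrt n$, and $\sqrt{nd}$ describes the range between these cases. Associated information transfer per symbol is therefore asymptotically independent of the universal machine, uniformly over all data. Differences of order $\sqrt n$ can be caused by the choice of machine alone.

The proofs use the length conditional convention of [1], in which the mass of a node is the sum of the masses of its children. No claim is made about semimeasures on infinite sequences that lose mass at inner nodes. It is also left open whether the factor $n^2$ in Proposition 4.2 can be removed, possibly with a different constant in the exponent.
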